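\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dB}{\overleftarrow{d}B}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\begin{frontmatter}

\title{Existence and uniqueness of stochastic viscosity solutions for stochastic integral-partial differential equations of Isaacs type with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

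\begin{abstract}
We consider stochastic integral-partial differential equations (SIPDEs) of Isaacs type in a bounded $C^2$ domain, with a nonlinear Neumann boundary condition and a finite-dimensional noise $g(t,x,u)\dB$. The operator may be degenerate and the L\'evy measure may be infinite. We impose Lipschitz conditions and a monotonicity condition in the jump variable, and the jumps stay in the closed domain. The coefficient $g$ is of class $C^4$ and may grow linearly in $u$, subject to growth bounds on its derivatives and a matching one-sided bound on the boundary term. We first prove a comparison principle. We then show that there is exactly one global stochastic viscosity solution in the $\omega$-wise sense. Finally, in the semilinear case, we represent it by a generalized backward doubly stochastic differential equation (GBDSDE) with jumps. This improves a theorem of Wu, which gives existence and the representation for semilinear equations with additive noise.
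\end{abstract}

\end{frontmatter}

\section{Introduction}

Viscosity solutions, which go back to Crandall and Lions \cite{CL}, provide a class in which degenerate and fully nonlinear equations are well posed. See \cite{CIL} for local equations and \cite{BBP,JK,BI,BGJ} for integral-partial differential equations (IPDEs). For stochastic equations with a noise $g(t,x,u)dB$, Lions and Souganidis \cite{LS} and Buckdahn and Ma \cite{BM} eliminated the stochastic integral by composing the unknown with the flow of $g$, which is the Doss--Sussmann transformation. Buckdahn and Ma also related the solution to the backward doubly stochastic equations of Pardoux and Peng \cite{PP}. Building on Pardoux and Zhang \cite{PZ}, Boufoussi, Van Casteren and Mrhardy \cite{BVM} obtained existence under nonlinear Neumann conditions. For local equations in the whole space, rough path methods have since led to well-posedness theorems \cite{DF,BKMZ,BFS}; the global results for nonlinear $g$ in \cite{DF,BKMZ} assume that $g$ is bounded. Gassiat and Seeger \cite{GSe} solved a local fully nonlinear Neumann problem in which the noise depends on $\nabla u$ alone.

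Less is known when the operator is nonlocal. Wu \cite[Theorem 7]{Wu} showed that a GBDSDE with Poisson jumps yields a stochastic viscosity solution of a semilinear SIPDE with a nonlinear Neumann condition and additive noise $g(t,x)\dB$. In the framework of Teugels martingales, Aman and Ren \cite{AR} gave an existence result for semilinear equations with a coefficient $g(t,x,u)$, in a convex domain and for a L\'evy process with exponential moments. Elmansouri, Elhachemy, Marzougue and El Jamali \cite{EEME} gave a representation for obstacle problems with finitely many jump sizes. We know of no uniqueness theorem for the stochastic viscosity solutions in these works, and of no corresponding result for fully nonlinear operators.

In this article we study the problem
\begin{align}\label{SIPDE}
\left\{\begin{array}{l}
du+\displaystyle\inf_{a_1}\sup_{a_2}\left\{\cL^au+f^a\big(t,x,u,\sigma^{a*}\nabla u,\cJ^au\big)\right\}dt\\
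\qquad\qquad+\,g(t,x,u)\dB_t=0,\qquad (t,x)\in(0,T)\times D,\\[2pt]
\dn u+h(t,x,u)=0,\qquad (t,x)\in(0,T)\times\partial D,\\[2pt]
u(T,x)=l(x),\qquad x\in\bar D.
\end{array}\right.
\end{align}
Here $a=(a_1,a_2)$, $D$ is a bounded $C^2$ domain with inner normal $\mathbf n$, and $\cL^a$ generates a jump diffusion whose jumps $\gamma^a$ stay in $\bar D$. The last argument of $f^a$ is the whole function $\cJ^au=u(t,x+\gamma^a(t,x,\cdot))-u(t,x)$, regarded as an element of $L^2(\nu)$, where $\nu$ is the L\'evy measure.

Our main result is Theorem \ref{main}. It assumes the Lipschitz, continuity and monotonicity conditions (A2.1)--(A2.3), and the measurability, smoothness and growth conditions (A5.1)--(A5.2). It gives a comparison principle and a unique solution of \eqref{SIPDE} on $[0,T]$. When there are no controls, it also gives $u(t,x)=Y^{t,x}_t$, where $Y^{t,x}$ solves the associated GBDSDE. This goes beyond \cite[Theorem 7]{Wu} in three respects.

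First, the solution is unique. Solutions are understood $\omega$-wise, which is a stronger requirement than the definition in \cite{Wu}; Remark \ref{remdef} shows that some strengthening is necessary. Second, the noise depends nonlinearly on $u$ and need not be bounded. Linear noise $c(t,x)u$ is allowed, and so is $g=u+\sin(x_1+u)$ if $h$ is nonincreasing in $u$. Third, the operator is fully nonlinear, and $f^a$ may be a Lipschitz functional on $L^2(\nu)$ with $\nu$ infinite. It need not increase in that argument, as long as its sum with the integral part of $\cL^a$ does.

The main difficulty is that a nonlinear flow turns the integral operator into a nonlinear functional of quadratic growth in $\cJ^au$, with coefficients that depend on $u$ and are merely continuous in $t$. For local equations, quadratic gradient terms are handled by a convex change of unknown \cite{Ko} and by restarting the flow on short intervals \cite{LS,DF}. We use both ideas to build a family of strict subsolutions whose strictness also controls $\|\cJ^au\|^2_\nu$, and we show that such a function cannot touch a supersolution. A second difficulty is that, for unbounded $g$, the flow need not be close to the identity uniformly in $u$ on any time interval. We show that at height $R$ it is close, in a scaled sense, for a time of order $1/\log R$, and that this excludes explosion. The representation is obtained by a splitting argument in the spirit of \cite{FO}.

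The article proceeds as follows. Section \ref{sec2} contains the notation and two analytic tools. Section \ref{sec3} recalls the GBDSDE and proves a comparison estimate. Section \ref{sec4} develops the deterministic theory of the transformed equation. Section \ref{sec5} estimates the stochastic flow and proves the main result.

\section{Preliminaries}\label{sec2}

Fix $T>0$. Let $B$ and $W$ be Brownian motions in $\R^m$ and $\R^d$. Let $N$ be a Poisson random measure with intensity $dt\,\nu(de)$, where $\nu$ is a L\'evy measure on $\mathcal E=\R^\ell\setminus\{0\}$, and let $\tilde N$ be the compensated measure. These three objects are independent and are realized on a product space. With completed $\sigma$-fields, put $\cF^B_{t,T}=\sigma(B_r-B_t:t\le r\le T)$, $\mathbb F^B=(\cF^B_{t,T})_t$ and $\cF_t=\cF^{W,N}_t\vee\cF^B_{t,T}$. Integrals against $\dB$ are backward It\^o integrals. We use the following notation.

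$\bullet$ $\jb y=(1+y^2)^{1/2}$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. For a symmetric matrix $M$ we write $M[q]=q^*Mq$. The letter $C$ denotes constants whose value may change.

$\bullet$ $D=\{\phi>0\}\subset\R^n$ is a bounded domain, where $\phi\in C^2_b(\R^n)$, $\partial D=\{\phi=0\}$ and $|\nabla\phi|=1$ on $\partial D$. We write $\dn=\nabla\phi\cdot\nabla$ and fix a closed ball $D_0\supset\bar D$. By Taylor's formula there is $c_0>0$ such that
\begin{equation}\label{ext}
\nabla\phi(x)\cdot(x-x')\le c_0|x-x'|^2,\qquad x\in\partial D,\ x'\in\bar D.
\end{equation}

$\bullet$ $\beta_c=\tanh(c\phi)$ for $c\in\R$. Thus $|\beta_c|<1$, and on $\partial D$ we have $\beta_c=0$ and $\dn\beta_c=c$.

$\bullet$ A test function is an element of $C^{1,2}(I\times\R^n)$ for some interval $I$. Given $\Psi(t,x,y)$ and $v(t,x)$, we write $\Psi(v)$ for $(t,x)\mapsto\Psi(t,x,v(t,x))$.

$\bullet$ For a $C^2$ function $\Psi$, put $R_\Psi(\xi;q)=\Psi(\xi+q)-\Psi(\xi)-\nabla\Psi(\xi)\cdot q$. If $C'$ bounds $|\nabla^2\Psi'|$ on the convex hull of $\xi'$, $\xi'+q$, $\xi'+q'$, then
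\begin{align}\label{rem}
|R_\Psi(\xi;q)-R_{\Psi'}(\xi';q')|\le{}&\sup_{0\le r\le1}|\nabla^2\Psi(\xi+rq)-\nabla^2\Psi'(\xi'+rq)|\,|q|^2\notag\\
&+C'(|q|+|q'|)|q-q'|.
\end{align}

The control $a=(a_1,a_2)$ ranges over a product $\mathbb A$ of two compact metric spaces. We call the equation semilinear if $\mathbb A$ is a single point. The following assumptions are in force throughout, for $(t,x)\in[0,T]\times\bar D$ and a constant $L$.

\medskip\noindent
(A2.1) The functions $b,\sigma,\gamma$ are deterministic and Borel, and $x+\gamma^a(t,x,e)\in\bar D$. The map
$$(a,t,x)\mapsto\big(b^a(t,x),\sigma^a(t,x),\gamma^a(t,x,\cdot)\big)\in\R^n\times\R^{n\times d}\times L^2(\nu;\R^n)$$
is continuous, bounded by $L$ and $L$-Lipschitz in $x$.

\smallskip\noindent
(A2.2) $l\in C(\bar D)$. The real functions $f^a(t,x,y,z,j)$ and $h(t,x,y)$, where $(y,z,j)\in\R\times\R^d\times L^2(\nu)$, are uniformly continuous on bounded sets in all their arguments, including $a$. They are $L$-Lipschitz in $(y,z,j)$ and bounded by $L$ at $(y,z,j)=0$.

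\smallskip\noindent
(A2.3) If $j\le j'$, then $f^a(t,x,y,z,j)\le f^a(t,x,y,z,j')+\int_{\mathcal E}(j'-j)\,d\nu$.

\medskip
Condition (A2.3) is the one used by Geiss and Steinicke \cite{GSt} to compare BSDEs with jumps. It holds whenever $f^a$ is nondecreasing in $j$. We extend these coefficients to $t<0$ by their values at $t=0$. For $\psi\in C^2(\R^n)$ put
\begin{align*}
\cJ^a\psi(t,x)&=\psi(x+\gamma^a(t,x,\cdot))-\psi(x),\\
\cL^a\psi(t,x)&=b^a\cdot\nabla\psi+\frac12\sum_{i=1}^d\nabla^2\psi[\sigma^a_i]+\int_{\mathcal E}R_\psi(x;\gamma^a)\,d\nu,\\
F^a[\psi]&=\cL^a\psi+f^a(t,x,\psi,\sigma^{a*}\nabla\psi,\cJ^a\psi),\qquad F[\psi]=\inf_{a_1}\sup_{a_2}F^a[\psi],\\
\Gamma^a[\psi]&=|\sigma^{a*}\nabla\psi|^2+\|\cJ^a\psi\|_\nu^2,
\end{align*}
where $\sigma_i^a$ are the columns of $\sigma^a$.

\begin{proposition}\label{basic}
Let $\psi,\psi'\in C^2(\R^n)$.

(i) $F^a[\psi](t,x)$ is continuous in $(a,t,x)$. Moreover $|F^a[0]|\le L$ and $|F^a[\psi]-F^a[\psi']|\le C\|\psi-\psi'\|_{C^2(D_0)}$.

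(ii) Suppose that $\psi\le\psi'$ on $\bar D$ with equality at $x$. Then $F[\psi](t,x)\le F[\psi'](t,x)$ if $x\in D$, and $\dn\psi(x)\le\dn\psi'(x)$ if $x\in\partial D$.

(iii) Let $\Psi\in C^2(\R^{n+1})$ and $\xi=(x,\psi(x))$. Then
\begin{equation}\label{chain}
\cL^a\big(\Psi(\psi)\big)=\Psi_y(\xi)\,\cL^a\psi+\mathcal Q^a_\Psi(t,\xi,\sigma^{a*}\nabla\psi,\cJ^a\psi),
\end{equation}
where, for $z\in\R^d$ and bounded $j\in L^2(\nu)$,
$$\mathcal Q^a_\Psi(t,\xi,z,j)=b^a\cdot\nabla_x\Psi(\xi)+\frac12\sum_i\nabla^2\Psi(\xi)[(\sigma^a_i,z_i)]+\int_{\mathcal E}R_\Psi(\xi;(\gamma^a,j))\,d\nu.$$
\end{proposition}
\begin{proof}
Part (i) follows from (A2.1), (A2.2) and \eqref{rem}, since $|\gamma^a|\le\operatorname{diam}D$. In (ii) the boundary case is clear. If $x\in D$, the gradients agree, the Hessians are ordered and $\cJ^a\psi\le\cJ^a\psi'$. Hence $\cL^a\psi'-\cL^a\psi\ge\int(\cJ^a\psi'-\cJ^a\psi)d\nu$, and (A2.3) applies. Part (iii) is the chain rule together with the identity $R_{\Psi(\psi)}(x;\gamma^a)=\Psi_y(\xi)R_\psi(x;\gamma^a)+R_\Psi(\xi;(\gamma^a,\cJ^a\psi))$.
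\end{proof}

The next result is a variant of the nonlocal maximum principles of Jakobsen and Karlsen \cite{JK} and Barles and Imbert \cite{BI}, and is proved with the same tools. It replaces two semicontinuous functions by smooth ones.

\begin{proposition}\label{insert}
Let $Q$ be a compact subset of an open ball $O\subset\R^{n+1}$. Let $U$ and $-V$ be bounded and upper semicontinuous on $Q$, let $\Phi\in C^2(\R^{2n+2})$ and let $\epsilon>0$. Then there are $w,w'\in Q$ and $C^2$ functions $\varphi,\varphi',\tilde\Phi$ such that

(i) $U\le\varphi\le\sup U+3$ and $\inf V-3\le\varphi'\le V$ on $Q$, with $\varphi(w)=U(w)$ and $\varphi'(w')=V(w')$;

(ii) $\|\tilde\Phi-\Phi\|_{C^2(O\times O)}\le\epsilon$;

(iii) $\varphi(\xi)-\varphi'(\xi')-\tilde\Phi(\xi,\xi')$ attains its maximum over $O\times O$ at $(w,w')$.
\end{proposition}
\begin{proof}
Let $O'$ be a closed ball containing $\bar O$ in its interior. For large $k$ put
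$$U^k(\xi)=\max_{w\in Q}\{U(w)-k|\xi-w|^2\},\qquad V_k(\xi)=\min_{w\in Q}\{V(w)+k|\xi-w|^2\},$$
and $H(\xi,\xi')=U^k(\xi)-V_k(\xi')-\Phi(\xi,\xi')$. Let $S$ be the compact set of points that maximize $H-p\cdot(\xi,\xi')$ over $O'\times O'$ for some $|p|\le1/k$. Take $(\bar w,\bar w')\in S$, and let $w,w'\in Q$ realize $U^k(\bar w)$ and $V_k(\bar w')$. Comparing with the point $(w,w')$ gives
$$k|\bar w-w|^2+k|\bar w'-w'|^2\le1+\Phi(w,w')-\Phi(\bar w,\bar w').$$
The right side is bounded, so $|\bar w-w|+|\bar w'-w'|=O(k^{-1/2})$. For large $k$ the right side is therefore at most $2$, and $S$ lies in the interior of $O'\times O'$.

The function $H$ is semiconvex, and at each point of $S$ an affine function touches it from above on $O'\times O'$. So $H$ is differentiable on $S$ and $\nabla H$ is Lipschitz on $S$. Since $\nabla H$ maps $S$ onto $\{|p|\le1/k\}$, the set $S$ has positive measure (Jensen's lemma, cf.\ \cite[Lemma A.3]{CIL}). A semiconvex function has a second-order Taylor expansion almost everywhere \cite[Theorem A.2]{CIL}. We can thus choose $(\bar w,\bar w')\in S$, with slope $p$, so that $U^k$ and $V_k$ have such expansions at $\bar w$ and $\bar w'$.

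There is a smooth $\varphi_1$ with $U^k\le\varphi_1\le U^k+\frac1k|\cdot-\bar w|^2$ on $O'$. Indeed, near $\bar w$ take the Taylor polynomial of $U^k+\frac1{2k}|\cdot-\bar w|^2$, away from $\bar w$ take a smooth uniform approximation of the same function, and join them by a partition of unity. Likewise there is a smooth $\varphi_1'$ with $V_k-\frac1k|\cdot-\bar w'|^2\le\varphi_1'\le V_k$. Put
$$\Phi_1=\Phi+p\cdot(\xi,\xi')+\tfrac1k|\xi-\bar w|^2+\tfrac1k|\xi'-\bar w'|^2.$$
Then $\varphi_1(\xi)-\varphi_1'(\xi')-\Phi_1(\xi,\xi')$ is maximal over $O'\times O'$ at $(\bar w,\bar w')$. For large $k$, the translates
\begin{gather*}
\varphi(\xi)=\varphi_1(\xi+\bar w-w)+k|\bar w-w|^2,\\
\varphi'(\xi')=\varphi_1'(\xi'+\bar w'-w')-k|\bar w'-w'|^2,\\
\tilde\Phi(\xi,\xi')=\Phi_1(\xi+\bar w-w,\xi'+\bar w'-w')
\end{gather*}
satisfy (ii) and (iii). They satisfy (i) by the definition of $U^k$ and $V_k$.
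\end{proof}

\section{GBDSDEs with jumps}\label{sec3}

In this section the equation is semilinear and we omit $a$. Fix $(t,x)\in[0,T]\times\bar D$. Let $(X,A)$ be an $(\cF^{W,N}_s)$-adapted solution on $[t,T]$ of
\begin{align}\label{RSDE}
X_s={}&x+\int_t^sb(r,X_r)dr+\int_t^s\sigma(r,X_r)dW_r\notag\\
&+\int_t^s\!\!\int_{\mathcal E}\gamma(r,X_{r-},e)\tilde N(dr,de)+\int_t^s\nabla\phi(X_r)dA_r.
\end{align}
Here $X$ is c\`adl\`ag with values in $\bar D$, and $A$ is continuous and nondecreasing, starts at $0$ and increases only when $X\in\partial D$. For the construction see \cite{MR} and \cite[Proposition 3]{Wu}; we shall use only the equation. For a test function $\varphi$, It\^o's formula reads
\begin{equation}\label{ito}
d\varphi(s,X_s)=(\partial_t+\cL)\varphi\,ds+\dn\varphi\,dA_s+\sigma^*\nabla\varphi\cdot dW_s+\int_{\mathcal E}\cJ\varphi\,\tilde N(ds,de).
\end{equation}
Taking $\varphi=\phi$ shows that $A$ is the sum of a bounded process and a martingale with bounded jumps and bounded predictable bracket. Consequently
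\begin{equation}\label{Abound}
Ee^{\mu A_T}<\infty\ \text{ for all }\mu,\qquad E\big[A_T-A_s\,\big|\,\cF^{W,N}_s\vee\cF^B_{0,T}\big]\le C.
\end{equation}

The associated GBDSDE is
\begin{align}\label{GBDSDE}
Y_s={}&l(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,J_r)dr+\int_s^Th(r,X_r,Y_r)dA_r\notag\\
&+\int_s^Tg(r,X_r,Y_r)\dB_r-\int_s^TZ_rdW_r-\int_s^T\!\!\int_{\mathcal E}J_r(e)\tilde N(dr,de).
\end{align}
A triple $(Y,Z,J)$ is called square integrable if $Y$ is c\`adl\`ag and
$$E\Big[\sup_sY_s^2+\int_t^T(|Z_s|^2+\|J_s\|_\nu^2)ds\Big]<\infty.$$
In view of \eqref{Abound}, the following is a special case of \cite[Theorem 1]{Wu}; the case without jumps is in \cite{BVM}.

\begin{proposition}\label{exist}
Let $f,g,h$ be $\mathbb F^B$-progressively measurable, uniformly Lipschitz in $(y,z,j)$ and bounded at $(y,z,j)=0$. Then \eqref{GBDSDE} has a square integrable solution such that $(Y_s,Z_s,J_s)$ is $\cF_s$-measurable.
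\end{proposition}

We need a quantitative comparison estimate. The treatment of the jumps is that of \cite{GSt}. A weight of the type used in \cite{LSz} absorbs the boundary term; we take $\rho=e^{(2L+2)\phi}$, so that $\rho\ge1$ on $\bar D$.

\begin{lemma}\label{onesided}
Let $f,h$ be deterministic, let $t\le s\le s'\le T$, and let $\tau$ be an $(\cF^{W,N}_r)$-stopping time with values in $[s,s']$. Suppose that two adapted square integrable triples satisfy, on $[s,\tau]$,
$$-dY^i_r=f^i_rdr+h^i_rdA_r-Z^i_rdW_r-\int_{\mathcal E}J^i_r\,\tilde N(dr,de),\qquad i=1,2.$$
Suppose also that on $[s,\tau)$, for some process $\vartheta\ge0$,
\begin{align*}
f^1_r&\le f(r,X_r,Y^1_r,Z^1_r,J^1_r)+\vartheta_r,& h^1_r&\le h(r,X_r,Y^1_r)+\vartheta_r,\\
f^2_r&\ge f(r,X_r,Y^2_r,Z^2_r,J^2_r)-\vartheta_r,& h^2_r&\ge h(r,X_r,Y^2_r)-\vartheta_r,
\end{align*}
almost everywhere for $dr$ and $dA_r$ respectively. Then $y=(Y^1-Y^2)^+$ satisfies
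$$E[\rho(X_s)y_s^2]\le e^{C(s'-s)}E\Big[\rho(X_\tau)y_\tau^2+C\int_s^\tau\vartheta_r^2(dr+dA_r)\Big],$$
where $C$ depends only on $L$, $\phi$ and the dimensions.
\end{lemma}
\begin{proof}
Let bars denote the first quantity minus the second, and put $k=(\bar Y+\bar J)^+-y$. By the Meyer--It\^o formula and \eqref{ito}, the $dr$-drift of $\rho(X)y^2$ is
\begin{align*}
&\rho\Big(-2y\bar f+\mathbf 1_{y>0}|\bar Z|^2+\int\big(k^2+2y(k-\bar J)\big)d\nu\Big)\\
&\qquad+y^2\cL\rho+2y\bar Z\cdot\sigma^*\nabla\rho+\int(k^2+2yk)\,\cJ\rho\,d\nu.
\end{align*}
When $y>0$ we have $k=\max(\bar J,-y)$, so $J^1\le J^2+k$. Then (A2.3) and (A2.2) give
$$\bar f\le\int(k-\bar J)d\nu+L(y+|\bar Z|+\|k\|_\nu)+2\vartheta.$$
Since $\rho+\cJ\rho\ge1$, the drift is at least
$$\mathbf 1_{y>0}|\bar Z|^2+\|k\|_\nu^2-Cy(y+|\bar Z|+\|k\|_\nu+\vartheta)\ge-C(y^2+\vartheta^2).$$
The coefficient of $dA$ is $(2L+2)y^2-2y\bar h\ge-2\vartheta^2$. Multiply by $e^{C(r-s)}$, localize the martingale part and take expectations.
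\end{proof}

\section{Viscosity solutions to IPDEs with nonlinear Neumann boundary conditions}\label{sec4}

In this section $f$ and $h$ are deterministic. We study the equation obtained from \eqref{SIPDE} by a change of unknown $u=\eta(v)$ that need not be differentiable in time.

A \emph{chart} is a real function $\eta(t,x,y)$ on $(-\infty,T]\times\R^n\times\R$, independent of $t$ for $t\le0$ and of class $C^2$ in $(x,y)$, such that $\eta_y>0$ and $\eta(t,x,\cdot)$ maps $\R$ onto $\R$. Its inverse in $y$ is written $\eta^{-1}$. A chart is \emph{continuous} if $\eta\in C^{0,2}$, that is, if $\eta$ and its $(x,y)$-derivatives up to order two are jointly continuous. It is \emph{regular} if also $\eta_y\in C^{0,2}$. The chart $\eta(t,x,y)=y$ is denoted by $\id$. For a test function $\varphi$ and $\psi=\eta(\varphi)$ put
$$\cP_\eta\varphi=\eta_y(\varphi)\,\partial_t\varphi+F[\psi],\qquad\cN_\eta\varphi=\dn\psi+h(t,x,\psi).$$
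We denote by $\Eq(\eta)$ the problem $\cP_\eta v=0$ in $D$, $\cN_\eta v=0$ on $\partial D$.

We say that $\varphi$ \emph{touches $v$ from above} at $(t,x)$ if $\varphi(t,x)=v(t,x)$ and $\varphi\ge v$ on $I\times\bar D$ for a neighbourhood $I$ of $t$. If we only require $I=[t,t+\delta)$ for some $\delta>0$, we speak of \emph{right-sided} touching.

\begin{definition}\label{def1}
A bounded upper semicontinuous function $v$ is a viscosity subsolution of $\Eq(\eta)$ on an open time interval if, whenever a test function $\varphi$ touches $v$ from above at $(t,x)$,
$$\cP_\eta\varphi(t,x)\ge0,\qquad\text{or}\qquad x\in\partial D\ \text{ and }\ \cN_\eta\varphi(t,x)\ge0.$$
Supersolutions are bounded and lower semicontinuous, and satisfy the reversed inequalities when touched from below. A solution is a function that is both.
\end{definition}

On intervals that are not open, we require semicontinuity on the whole interval and the inequalities in its interior.

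If $\Theta$ is a chart independent of $t$, then $\cP_{\eta\circ\Theta}\varphi=\cP_\eta(\Theta(\varphi))$, and likewise for $\cN$. So $v$ is a subsolution (supersolution) of $\Eq(\eta\circ\Theta)$ if and only if $\Theta(v)$ is one of $\Eq(\eta)$. In particular, without changing $u=\eta(v)$, we may pass to the \emph{restarted} chart
\begin{equation}\label{restart}
\eta^s(t,x,y)=\eta\big(t,x,\eta^{-1}(s,x,y)\big).
\end{equation}
If $\eta$ is regular, so is $\eta^s$. Moreover $\eta^s(t,\cdot)\to\id$ and $\eta^s_y(t,\cdot)\to1$ in $C^2_{\rm loc}$ as $t-s\to0$, uniformly in $s$.

\subsection{Comparison principle}

Let $Q=[t_1,t_0]\times\bar D$. We call a bounded upper semicontinuous $v$ on $Q$ a \emph{strict subsolution} if there is $\kappa>0$ with the following property. Let $\varphi$ touch $v$ from above at $(t,x)$, where $t_1<t<t_0$, and suppose that $|\varphi|\le\sup|v|+5$ on $Q$. Then either $x\in\partial D$ and $\cN_\eta\varphi(t,x)\ge\kappa$, or, with $\psi=\eta(\varphi)$,
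\begin{equation}\label{strict}
\eta_y(\varphi)\,\partial_t\varphi+\inf_{a_1}\sup_{a_2}\big\{F^a[\psi]-\kappa\Gamma^a[\psi]\big\}\ge\kappa\qquad\text{at }(t,x).
\end{equation}

\begin{lemma}\label{notouch}
Let $\eta$ be a continuous chart, $v$ a strict subsolution and $\bar v$ a supersolution on $Q$. If $v\le\bar v$ on $Q$, and $v<\bar v$ at the times $t_0$ and $t_1$, then $v<\bar v$ on $Q$.
\end{lemma}
\begin{proof}
Suppose that $v=\bar v=\hat y$ at a point $\hat w=(\hat t,\hat x)$, so that $t_1<\hat t<t_0$.

\smallskip\noindent\emph{Step 1: Normalization.} Replace $\eta$ by $\eta(t,x,y-\beta_c(x))$, and $v,\bar v$ by $v+\beta_c,\bar v+\beta_c$. The strict inequalities remain available for test functions with $|\varphi|\le\sup|v|+3$. On $\partial D$ this replacement subtracts $c\eta_y$ from $\nabla\phi\cdot\nabla_x\eta$. If $\hat x\in\partial D$, we choose $c$ so that
\begin{equation}\label{normal}
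\nabla\phi\cdot\nabla_x\eta+h(\hat t,\hat x,\eta)=\kappa/2\qquad\text{at }(\hat t,\hat x,\hat y).
\end{equation}

\smallskip\noindent\emph{Step 2: The transformed operator.} By \eqref{chain},
$$F^a[\eta(\varphi)]=\eta_y(\varphi)\big\{\cL^a\varphi+H^a(t,x,\varphi,\sigma^{a*}\nabla\varphi,\cJ^a\varphi)\big\}.$$
Here, with $\eta$ and its derivatives evaluated at $(t,x,y)$ unless shown otherwise,
\begin{align*}
\eta_yH^a(t,x,y,z,j)={}&\mathcal Q^a_{\eta(t,\cdot)}(t,(x,y),z,j)\\
&+f^a\big(t,x,\eta,\ \sigma^{a*}\nabla_x\eta+\eta_yz,\ \eta(t,x+\gamma^a,y+j)-\eta\big).
\end{align*}
We consider only values of $y$ and $\sup_e|j(e)|$ in a fixed bounded set, and write $E(z,j)=1+|z|^2+\|j\|_\nu^2$. Then $|H^a|\le CE(z,j)$. Since $\eta_y$ is locally bounded below, we also have
\begin{equation}\label{EG}
E(\sigma^{a*}\nabla\varphi,\cJ^a\varphi)\le C\big(1+\Gamma^a[\eta(\varphi)]\big).
\end{equation}

We need two further properties. First, if $j\le j'$ and $j'-j\in L^1(\nu)$, then
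\begin{equation}\label{H1}
H^a(t,x,y,z,j)\le H^a(t,x,y,z,j')+\int(j'-j)\,d\nu.
\end{equation}
Indeed, let $\Delta=\eta(t,x+\gamma^a,y+j')-\eta(t,x+\gamma^a,y+j)$, which is nonnegative and integrable. Replacing $j'$ by $j$ changes $\mathcal Q^a$ by $\eta_y\int(j'-j)d\nu-\int\Delta\,d\nu$. By (A2.3) it increases $f^a$ by at most $\int\Delta\,d\nu$.

Second, as $|t-t'|+|x-x'|+|y-y'|+|z-z'|+\|j-j'\|_\nu\to0$,
\begin{equation}\label{H2}
|H^a(t,x,y,z,j)-H^a(t',x',y',z',j')|\le o(1)\,E(z,j),
\end{equation}
uniformly in all variables. For $\mathcal Q^a$ this follows from \eqref{rem}, (A2.1) and the Cauchy--Schwarz inequality. The last three arguments of $f^a$ change by $o(1)E(z,j)^{1/2}$. The explicit dependence of $f^a$ on $(t,x)$ is controlled by uniform continuity where $E(z,j)$ is bounded, and by linear growth where it is large. Finally, the factor $1/\eta_y$ is uniformly continuous on compact sets.

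\smallskip\noindent\emph{Step 3: Doubling the variables.} For $\epsilon>0$ choose $\epsilon'\in(0,\epsilon]$ so that $b^a$, $\sigma^a$ and $\gamma^a$ (in $L^2(\nu)$) vary by at most $\epsilon$ over time intervals of length $\sqrt{\epsilon'}$. Write $w=(t,x)$, $w'=(t',x')$ and
$$P(x,x')=e^{-2c_0(\phi(x)+\phi(x'))}|x-x'|^2,\qquad\Phi^0(w,w')=\frac{P(x,x')}\epsilon+\frac{|t-t'|^2}{\epsilon'}.$$
From now on $o(1)$ refers to $\epsilon\to0$ and is uniform in $a$. By semicontinuity and $v\le\bar v$,
$$0\le M_\epsilon:=\max_{Q\times Q}\big\{v(w)-\bar v(w')-\tfrac12\Phi^0(w,w')\big\}=o(1).$$
Put $\alpha=(M_\epsilon+\epsilon)^{1/2}$. Apply Proposition \ref{insert} to $v$, $\bar v$ and $\Phi=\Phi^0+\alpha|w-\hat w|^2$, obtaining $w,w',\varphi,\varphi',\tilde\Phi$. Comparison with $(\hat w,\hat w)$ gives $\Phi(w,w')\le v(w)-\bar v(w')+2\epsilon$, and hence
$$\tfrac12\Phi^0(w,w')+\alpha|w-\hat w|^2\le M_\epsilon+2\epsilon.$$
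Thus $w,w'\to\hat w$, $|x-x'|=o(\sqrt\epsilon)$, and eventually $|t-t'|\le\sqrt{\epsilon'}$. Since $v(w)-\bar v(w')\ge-2\epsilon$, semicontinuity gives $v(w),\bar v(w')\to\hat y$. Omit $a$ from the coefficients, and let primes denote their values at $w'$. Then
\begin{equation}\label{coef}
|b-b'|+|\sigma-\sigma'|+\|\gamma-\gamma'\|_\nu=o(\sqrt\epsilon).
\end{equation}

The first-order conditions at the maximum give
$$\nabla\varphi(w)=\nabla_x\tilde\Phi,\qquad\nabla\varphi'(w')=-\nabla_{x'}\tilde\Phi,\qquad\partial_t\varphi(w)-\partial_t\varphi'(w')=o(1).$$
If $x\in\partial D$, then $\nabla\phi(x)\cdot\nabla_xP\le0$ by \eqref{ext}, and \eqref{normal} gives $\cN_\eta\varphi(w)\le\kappa/2+o(1)$. In the same way $\cN_\eta\varphi'(w')\ge\kappa/2-o(1)$ if $x'\in\partial D$. So both boundary alternatives fail for small $\epsilon$. Let $(y,z,j)$ be the value of $(\varphi,\sigma^*\nabla\varphi,\cJ^a\varphi)$ at $w$, and define $(y',z',j')$ from $\varphi'$ at $w'$. By \eqref{strict} and \eqref{EG}, there is $\kappa'>0$ independent of $\epsilon$ such that
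\begin{align}
\partial_t\varphi(w)+\inf_{a_1}\sup_{a_2}\big\{\cL^a\varphi(w)+H^a(w,y,z,j)-\kappa'E(z,j)\big\}&\ge0,\label{sub}\\
\partial_t\varphi'(w')+\inf_{a_1}\sup_{a_2}\big\{\cL^a\varphi'(w')+H^a(w',y',z',j')\big\}&\le0.\label{super}
\end{align}

\smallskip\noindent\emph{Step 4: The contradiction.} Differentiating $P$ and using $|x-x'|^2=o(\epsilon)$, we find that the spatial derivatives of $\tilde\Phi$ at $(w,w')$ satisfy
\begin{align*}
|\nabla\tilde\Phi\cdot(q,q')|&\le C\epsilon^{-1}|x-x'||q-q'|+o(1)(|q|+|q'|),\\
|\nabla^2\tilde\Phi[(q,q')]|&\le C\epsilon^{-1}|q-q'|^2+o(1)(|q|^2+|q'|^2).
\end{align*}
The second bound also holds for the spatial Taylor remainder of $\tilde\Phi$ if $x+q,x'+q'\in\bar D$. This is because $q,q'$ are then bounded, so that for $s\in[0,1]$,
$$|x-x'+s(q-q')|^2(|q|^2+|q'|^2)\le2|x-x'|^2(|q|^2+|q'|^2)+C|q-q'|^2.$$
With \eqref{coef} and the second-order condition at the maximum, we obtain $|z-z'|=o(1)$ and
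\begin{equation}\label{Ldiff}
\cL^a\varphi(w)-\cL^a\varphi'(w')\le o(1)+\int(j-j'-p)\,d\nu,\qquad p:=\nabla\tilde\Phi\cdot(\gamma,\gamma').
\end{equation}
The integrand is in $L^1(\nu)$, since $\varphi,\varphi'$ are $C^2$. Let $r(e)$ be the Taylor remainder of $\tilde\Phi$ in the direction $(\gamma(e),\gamma'(e))$. The bounds above and Proposition \ref{insert}(iii) give
$$\|p\|_\nu+\int|r|\,d\nu=o(1),\qquad j-j'\le p+r.$$

Put $p_1=p\mathbf 1_{|p|\le1}$, $k=\max(j-j',p_1)$ and $\hat\jmath=j-k$. Then $k$ is bounded uniformly in $\epsilon$, and $0\le k-p_1\le|r|+p^2$. Hence
$$\int|k-p|\,d\nu+\|k\|_\nu=o(1).$$
The function $j'-\hat\jmath=(k-p)-(j-j'-p)$ is nonnegative and integrable. Call its integral $I$. The right side of \eqref{Ldiff} equals $o(1)-I$. On the other hand, \eqref{H2} and \eqref{H1} give
\begin{align*}
H^a(w,y,z,j)&\le H^a(w',y',z',\hat\jmath)+o(1)E(z,j)\\
&\le H^a(w',y',z',j')+I+o(1)E(z,j).
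\end{align*}
For small $\epsilon$ and every $a$, the expression in braces in \eqref{sub} is therefore at most the one in \eqref{super} minus $\kappa'/2$. The time derivatives differ by $o(1)$, so \eqref{sub} and \eqref{super} are incompatible.
\end{proof}

\begin{theorem}\label{comparison}
Let $\eta$ be a regular chart. Let $v$ be a subsolution and $\bar v$ a supersolution of $\Eq(\eta)$ on $(s_1,s_0]$. If $v(s_0,\cdot)\le\bar v(s_0,\cdot)$, then $v\le\bar v$.
\end{theorem}
\begin{proof}
By iteration, it suffices to find $\delta>0$ with the following property: if $s_1<t_1<t_0\le s_0$, $t_0-t_1\le\delta$ and $v\le\bar v$ at time $t_0$, then $v\le\bar v$ on $(t_1,t_0]$. Pass to the chart $\eta^{t_0}$ and call it $\eta$ again. The new functions $v,\bar v$ are bounded by a constant $M$ independent of $t_0$. Put $Q=[t_1,t_0]\times\bar D$.

\smallskip\noindent\emph{Step 1: A family of strict subsolutions.} We shall choose $\Lambda$, then $K$, and then $\delta\le1/K$. Put
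$$\chi(t,x,y)=3M+3-\beta_\Lambda(x)+K(t_0-t)-\tfrac12\jb y.$$
On $Q$ we have $2M<\chi\le3M+5$ for $|y|\le M$. Let $\lambda:[t_1,t_0]\to(0,1]$ be any nonincreasing $C^1$ function, and set $\Sigma(t,x,y)=y-\lambda(t)\chi(t,x,y)$. Then $\Sigma_y\in[\frac12,\frac32]$. We claim that $\Sigma(v)$ is a strict subsolution.

Let $\tilde\varphi$ touch $\Sigma(v)$ from above at $(t,x)$, with $|\tilde\varphi|\le\sup|\Sigma(v)|+5$ on $Q$. Then $\tilde\varphi=\Sigma(\varphi)$ for a test function $\varphi$ that touches $v$ from above at $(t,x)$. Moreover $|\varphi|,|\tilde\varphi|\le M_1$ on $Q$, where $M_1$ depends only on $M$. The functions $\psi=\eta(\varphi)$ and $\tilde\psi=\eta(\tilde\varphi)$ are related by $\tilde\psi=S(\psi)$, where $S=\eta\circ\Sigma\circ\eta^{-1}$. Writing $\bar y=\eta^{-1}(t,x,y)$, we have $S=y-\lambda\tilde\chi$ with
$$\tilde\chi(t,x,y)=\chi(t,x,\bar y)\int_0^1\eta_y\big(t,x,\bar y-r\lambda\chi(t,x,\bar y)\big)\,dr.$$
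Since the chart is regular, for fixed $\Lambda$ the difference $\tilde\chi-\chi$ tends to $0$ in $C^2(D_0\times[-M_1-1,M_1+1])$ as $\delta\to0$. The convergence is uniform in $t$, $t_0$, $\lambda$ and $K\le1/\delta$.

Put $c_1=\frac14\jb{M_1+1}^{-3}$, and note that $-\chi_{yy}\ge2c_1$ and $\nabla_x\chi_y=0$ on this set. For small $\delta$ we have $|\psi|\le M_1+1$ and $\eta_y(\tilde\varphi)\ge\frac12$ on $Q$, and on this set
\begin{gather*}
|\tilde\chi-\chi|\le1,\qquad|\nabla_x(\tilde\chi-\chi)|\le1,\qquad|\tilde\chi_y|\le\tfrac34,\\
-\nabla^2\tilde\chi[(q,r)]\ge c_1r^2-C|q|^2,\qquad(q,r)\in\R^n\times\R.
\end{gather*}
Here and below $C$ may depend on $M$ and $\Lambda$, but not on $K$, $\lambda$ or $\varphi$. In particular $S_y\ge\frac14$.

All the following expressions are evaluated at the touching point. If $x\in\partial D$, then
$$\cN_\eta\tilde\varphi\ge S_y\,\cN_\eta\varphi+\lambda\big(\Lambda-1-L|\tilde\chi|-|h(t,x,\psi)|\big)\ge S_y\,\cN_\eta\varphi+\lambda,$$
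once $\Lambda$ is large in terms of $M$ and $L$. This fixes $\Lambda$.

Next, \eqref{chain} with $\Psi=S(t,\cdot)$ gives
$$\cL^a\tilde\psi\ge S_y\,\cL^a\psi+\lambda\big(\tfrac{c_1}2\Gamma^a[\psi]-C\big).$$
The arguments of $f^a$ for $\tilde\psi$ and for $\psi$ differ by at most $C\lambda(1+\Gamma^a[\psi]^{1/2})$. The same bound holds for $|(1-S_y)f^a|$. By Young's inequality,
$$F^a[\tilde\psi]\ge S_yF^a[\psi]+\lambda\big(\tfrac{c_1}4\Gamma^a[\psi]-C_1\big),$$
with $C_1$ independent of $K$. Differentiating $\eta\circ\Sigma=S\circ\eta$ in $y$ gives $\eta_y(\tilde\varphi)\Sigma_y=S_y\eta_y(\varphi)$. Also $\partial_t\Sigma=\lambda K-\lambda'\chi\ge\lambda K$. With $K=2C_1+2$ we obtain
$$\eta_y(\tilde\varphi)\partial_t\tilde\varphi+F^a[\tilde\psi]\ge S_y\big(\eta_y(\varphi)\partial_t\varphi+F^a[\psi]\big)+\lambda\big(1+\tfrac{c_1}4\Gamma^a[\psi]\big).$$
The factor $S_y$ is positive and independent of $a$, and $\Gamma^a[\tilde\psi]\le C(1+\Gamma^a[\psi])$. As $v$ is a subsolution, the claim follows, with $\kappa$ a small multiple of $\min\lambda$.

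\smallskip\noindent\emph{Step 2: Sliding.} Fix $t_2\in(t_1,t_0)$ and a nonincreasing $C^1$ function $\lambda_0$ with $\lambda_0(t_1)=1$ and $\lambda_0=0$ on $[t_2,t_0]$. For $r\in[0,1]$ put
$$v_r=v-\big(r+(1-r)\lambda_0\big)\chi(v),\qquad\mu(r)=\max_Q(v_r-\bar v).$$
The function $\mu$ is continuous, and $\mu(1)<0$ because $\chi(v)>2M$. For $r>0$, the function $v_r$ is a strict subsolution and is strictly below $\bar v$ at the times $t_0$ and $t_1$. By Lemma \ref{notouch}, $\mu$ has no zero in $(0,1]$. Hence $\mu(0)\le0$, so $v\le\bar v$ on $[t_2,t_0]\times\bar D$. Now let $t_2\downarrow t_1$.
\end{proof}

\subsection{Existence and stability}

Let $\eta$ be a continuous chart. Let $\eta_k$ be charts, possibly discontinuous in $t$, and let $f_k,h_k$ satisfy (A2.2)--(A2.3) with the same $L$. We say that the data $(\eta_k,f_k,h_k)$ \emph{converge} to $(\eta,f,h)$ on an interval if $\eta_k(t,\cdot)\to\eta(t,\cdot)$ in $C^2_{\rm loc}$ uniformly in $t$, and $(f_k,h_k)\to(f,h)$ uniformly in $(a,t,x)$ for each fixed $(y,z,j)$. By the Lipschitz condition, the latter convergence is uniform on compact sets of $(y,z,j)$. With Proposition \ref{basic}(i), this shows that the operators for the $k$th data, applied to $\varphi+c_k$ with constants $c_k\to0$, converge uniformly on compact sets to $\cP_\eta\varphi$ and $\cN_\eta\varphi$.

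\begin{lemma}\label{elem}
Let $\eta$ be a continuous chart. The following statements hold, as do their analogues for supersolutions.

(i) A test function with $\cP_\eta\varphi\ge0$ in $D$ and $\cN_\eta\varphi\ge0$ on $\partial D$ is a subsolution on compact time intervals.

(ii) If a nonempty family of subsolutions is bounded above, the upper semicontinuous envelope of its supremum is a subsolution. So is the upper relaxed limit of uniformly bounded subsolutions for converging data.

(iii) A continuous subsolution on $[t_1,t_0]$ satisfies the inequalities of Definition \ref{def1} for right-sided touching at every time in $[t_1,t_0)$.
\end{lemma}
\begin{proof}
Part (i) follows from Proposition \ref{basic}(ii). In (ii) and (iii), let $\varphi$ touch at $\hat w=(\hat t,\hat x)$, and put $\varphi_\alpha=\varphi+\alpha|w-\hat w|^2$ with $\alpha>0$. In (ii), there are constants $c_k\to0$ such that $\varphi_\alpha+c_k$ touches a member of the family, or of a subsequence, at a point $w_k\to\hat w$. Let $k\to\infty$ and then $\alpha\to0$. In (iii), the maximum points of $v-\varphi_\alpha-\mu/(t-\hat t)$ tend to $\hat w$ as $\mu\downarrow0$, because $v$ is continuous. The term $\mu/(t-\hat t)$ added to the test function has a negative time derivative, which can be dropped from the subsolution inequality. Let $\mu\to0$ and then $\alpha\to0$.
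\end{proof}

\begin{lemma}\label{barrier}
Let $\eta$ be a continuous chart and $M>0$. There is $\delta>0$ with the following property. For $t_0\le T$, $\epsilon\in(0,1]$ and $l_0\in C(\bar D)$ with $|l_0|\le M$, there are functions $v^\pm_\epsilon$ on $[t_0-\delta,t_0]\times\bar D$ such that
$$0<\pm\big(v^\pm_\epsilon(t_0,\cdot)-l_0\big)\le4\epsilon.$$
The function $v^+_\epsilon$ is the minimum, and $v^-_\epsilon$ the maximum, of two test functions. Wherever one of these test functions $\varphi$ equals $v_\epsilon^\pm$, it satisfies $\pm\cP_\eta\varphi\le-1$ and, on $\partial D$, $\pm\cN_\eta\varphi\le-1$.
\end{lemma}
\begin{proof}
For $\varphi_0\in C^2(\R^n)$ consider $\varphi=\varphi_0+\epsilon(2-\beta_\Lambda)+K(t_0-t)$. Fix $M'$. Where $0\le K(t_0-t)\le M'$, the values of $\varphi$ are bounded independently of $\Lambda$ and $K$. There both inequalities hold if we take first $\Lambda$ and then $K$ large. The choice $\varphi_0=M$, $\epsilon=M'=1$ gives the first test function and $\delta=1/K$. For the second, take $|\varphi_0-l_0|\le\epsilon$ on $\bar D$ and $M'=2M+5$. Outside its range of validity the second function exceeds $M+4$, and hence exceeds the first. The construction of $v^-_\epsilon$ is symmetric.
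\end{proof}

By Proposition \ref{basic}(ii), $v^-_\epsilon$ is a subsolution and $v^+_\epsilon$ is a supersolution. We now apply Perron's method \cite{Is} and the method of relaxed limits \cite{BP}.

\begin{proposition}\label{local}
Let $\eta$ be a regular chart.

(i) There is a unique function $v$ with $v(T,\cdot)=l$ that solves $\Eq(\eta)$ on the compact subintervals of a maximal interval $(t_*,T]$. If $t_*>-\infty$, then $v$ is unbounded as $t\downarrow t_*$.

(ii) Let $s\in(t_*,T)$, and let $(\eta_k,f_k,h_k)$ converge to $(\eta,f,h)$ on $[s,T]$. Suppose that $v_k\in C([s,T]\times\bar D)$ satisfies both right-sided viscosity inequalities for the $k$th data on $[s,T)$, and that $v_k(T,\cdot)\to l$ uniformly. Then $v_k\to v$ locally uniformly on $(s,T]\times\bar D$.
\end{proposition}
\begin{proof}
(i) Take $M,\delta,t_0,l_0$ as in Lemma \ref{barrier}. Let $v$ be the supremum of all subsolutions on $(t_0-\delta,t_0]$ that are at most $l_0$ at time $t_0$. By Theorem \ref{comparison}, $v^-_\epsilon\le v\le v^+_\epsilon$. So the semicontinuous envelopes $v^*$ and $v_*$ equal $l_0$ at time $t_0$. By Lemma \ref{elem}(ii), $v^*$ is a subsolution, and hence $v=v^*$.

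Suppose that $\varphi$ touches $v_*$ from below at $\hat w$ and violates the supersolution condition. Then $\cP_\eta\varphi(\hat w)>0$, and also $\cN_\eta\varphi(\hat w)>0$ if $\hat x\in\partial D$. For small $\alpha,r>0$, the function $\varphi_1=\varphi+\alpha(r^2/2-|w-\hat w|^2)$ satisfies the same inequalities for $|w-\hat w|\le r$. In the time slab of the touching, $\varphi_1<v$ where $|w-\hat w|^2>r^2/2$. Replace $v$ by $\max(v,\varphi_1)$ in this slab. By Proposition \ref{basic}(ii) the result is a subsolution, and it exceeds $v$ at some point near $\hat w$. This is impossible, so $v_*$ is a supersolution. Theorem \ref{comparison} gives $v\le v_*$, and $v$ is a solution.

Local solutions agree on overlaps by Theorem \ref{comparison}, and $\delta$ depends on the terminal data only through $M$. This proves (i).

(ii) Take $\delta$ from Lemma \ref{barrier} for a bound $M$ of $|v|$ on $[s,T]\times\bar D$. Suppose that $v_k(t_0,\cdot)\to l_0:=v(t_0,\cdot)$ uniformly. Fix $\epsilon$. For large $k$ we have $v^-_\epsilon<v_k<v^+_\epsilon$ at time $t_0$, and the inequalities of Lemma \ref{barrier} hold for the $k$th data with $\frac12$ in place of $1$. At a largest time of contact, one of the test functions would violate a right-sided inequality. Hence $v^-_\epsilon<v_k<v^+_\epsilon$ on $[s\vee(t_0-\delta),t_0]$. The upper and lower relaxed limits on this interval are therefore a subsolution and a supersolution with terminal value $l_0$. By Theorem \ref{comparison} both equal $v$ on $(s\vee(t_0-\delta),t_0]$, which means locally uniform convergence. Start from $t_0=T$ and proceed in steps of $\delta/2$.
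\end{proof}

\subsection{Probabilistic representation}

The proof of the next theorem adapts the stochastic Perron method of Bayraktar and S\^irbu \cite{BS}. It needs no continuity of $(X,A)$ in the starting point.

\begin{theorem}\label{FK}
Let $t_0\le T$ and $l_0\in C(\bar D)$. The solution $U$ of $\Eq(\id)$ with $U(t_0,\cdot)=l_0$ exists for all earlier times. Suppose moreover that the equation is semilinear and $0\le t<t_0$. Let $(Y,Z,J)$ be an $(\cF^{W,N}_s)$-adapted square integrable solution of \eqref{GBDSDE} with $g=0$ and with $(t_0,l_0)$ in place of $(T,l)$. Then almost surely $Y_s=U(s,X_s)$ for all $s\in[t,t_0]$.
\end{theorem}
\begin{proof}
Take $\varphi_0\in C^2(\R^n)$ with $|\varphi_0-l_0|\le\epsilon$ on $\bar D$, and put
$$\varphi^\epsilon(s,x)=\varphi_0+\epsilon(2-\beta_\Lambda)+\big(e^{K(t_0-s)}-1\big)e^{-L\phi}.$$
Since $h$ is $L$-Lipschitz, the last term does not increase $\cN_{\id}$. So $\cN_{\id}\varphi^\epsilon\le0$ for large $\Lambda$ and all $K\ge0$. By Proposition \ref{basic}(i), $F[\varphi^\epsilon]\le Ce^{K(t_0-s)}$ with $C$ independent of $K$, so $\cP_{\id}\varphi^\epsilon\le0$ for large $K$. This supersolution and the symmetric subsolution exclude explosion.

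Let $\mathcal C$ be the set of continuous functions $V\ge U$ on $[t,t_0]\times\bar D$ such that almost surely $Y_s\le V(s,X_s)$ for all $s$. By \eqref{ito} and Lemma \ref{onesided}, $\varphi^\epsilon\in\mathcal C$. Hence $\bar U=\inf\mathcal C$ is bounded, upper semicontinuous and equal to $l_0$ at time $t_0$. By Lindel\"of's theorem it is the infimum of countably many elements of $\mathcal C$. Thus $Y_s\le\bar U(s,X_s)$ for all $s$, almost surely.

We claim that $\bar U$ is a subsolution. Suppose that $\varphi$ touches it from above at $\hat w$ and violates the subsolution condition. Then $\bar U(\hat w)>U(\hat w)$, because $U$ is a subsolution. Changing $\varphi$ away from the time $\hat t$, we may assume that $\varphi\ge\bar U$ everywhere. For small $\alpha,r>0$, the function $\varphi_1=\varphi+\alpha(|w-\hat w|^2-r^2)$ satisfies $\cP_{\id}\varphi_1<0$ in $O=\{|w-\hat w|<r\}$, and $\cN_{\id}\varphi_1<0$ at the points of $O$ with $x\in\partial D$. Also $\varphi_1\ge\bar U$ outside $O$, and we may assume that $\hat t+r<t_0$.

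Fix $s$, and let $\tau$ be the first time $s'\ge s$ with $(s',X_{s'})\notin O$. Then $Y_\tau\le\varphi_1(\tau,X_\tau)$, and Lemma \ref{onesided} with $\vartheta=0$ gives $Y_s\le\varphi_1(s,X_s)$. By right-continuity, $\max(U,\varphi_1)\in\mathcal C$. This function is smaller than $\bar U$ at $\hat w$, which is a contradiction.

Theorem \ref{comparison} now gives $\bar U\le U$ on $(t,t_0]$. By right-continuity, $Y_s\le U(s,X_s)$ on $[t,t_0]$. The opposite inequality is proved symmetrically.
\end{proof}

\section{Stochastic viscosity solutions to SIPDEs with nonlinear Neumann boundary conditions}\label{sec5}

We return to \eqref{SIPDE} and allow $f$, $g$ and $h$ to be random.

\medskip\noindent
(A5.1) The functions $f$ and $h$ satisfy (A2.2)--(A2.3) for every $\omega$, with a deterministic $L$. They and $g:\Omega\times[0,T]\times\R^n\times\R\to\R^m$ are $\mathbb F^B$-progressively measurable.

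\smallskip\noindent
(A5.2) The function $g$ is $C^4$ in $(x,y)$, and for some $\theta\in[0,1]$,
\begin{gather*}
|g|\le L\jb y,\qquad|\partial_x^\alpha\partial_y^kg|\le L\jb y^{\theta(1-k)}\quad\text{for }1\le|\alpha|+k\le4,\\
\operatorname{sgn}(y)\,h(t,x,y)\le L\jb y^\theta.
\end{gather*}

For $\theta=0$ this asks that $g$ have linear growth and bounded derivatives, and the condition on $h$ holds if $h$ is nonincreasing in $y$. For $\theta=1$ the condition on $h$ follows from (A2.2) after enlarging $L$, and $g=c(t,x)y+c'(t,x)$ is allowed for $c,c'$ bounded in $C^4_b$. No time regularity of $g$ is assumed.

Put $g=0$ for $t<0$, and define the backward It\^o flow
\begin{equation}\label{flow}
\eta(t,x,y)=y+\int_t^Tg\big(r,x,\eta(r,x,y)\big)\dB_r.
\end{equation}

\begin{proposition}\label{flowest}
Assume (A5.1)--(A5.2).

(i) The flow $\eta$ has a version that is almost surely a regular chart. For each $s$, the chart $\eta^s$ of \eqref{restart} solves \eqref{flow} for $t\le s$, with $s$ in place of $T$.

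(ii) For $s\le T$, $\delta\in(0,1]$ and $R\ge1$, let $G(s,\delta,R)$ be the event that
$$|\eta^s-y|\le\frac R2,\qquad|\partial_x^\alpha\partial_y^k(\eta^s-y)|\le\frac12R^{\theta(1-k)}\quad(1\le|\alpha|+k\le2)$$
whenever $s-\delta\le t\le s$, $x\in D_0$ and $R\le|y|\le3R$. There are $c,C>0$, independent of $(s,\delta,R)$, such that $\mathbb P(G(s,\delta,R)^c)\le CRe^{-c/\delta}$.
\end{proposition}
\begin{proof}
For the moment let $\eta^s$ denote the solution started at time $s$. The coefficient is Lipschitz in $y$, and $|g(t,x,y)-g(t,x',y)|\le C\jb y|x-x'|$. The usual moment estimates and Kolmogorov's criterion give a jointly continuous version. On a compact set of initial points, and with probability arbitrarily close to one, it therefore coincides with the flow of a compactly supported truncation of $g$. A coefficient bounded in $C^4_b$ generates a flow of $C^3$ diffeomorphisms with jointly continuous derivatives \cite[Theorem 4.6.5]{Ku}. Applying this to $(x,y)\mapsto(x,\eta^s)$, we get $\eta^s\in C^{0,3}$ and $\eta^s_y>0$. Pathwise uniqueness gives $\eta(t,x,y)=\eta^s(t,x,\eta(s,x,y))$. It remains to prove surjectivity and (ii).

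Below, $p\ge n+2$, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $\sup_t$ is over $[s-\delta,s]$ for any $\delta>0$. A continuous martingale starting at $0$ satisfies $\|\sup|M|\|_p\le C\sqrt p\,\|\langle M\rangle^{1/2}\|_p$ with an absolute constant \cite{CK}. By Gronwall's lemma, a solution of $\xi_t=\xi_s+\int_t^s(c_r\xi_r+P_r)\dB_r$ with $|c_r|\le L$ and deterministic $\xi_s$ then satisfies
\begin{equation}\label{lin}
\big\|\sup_t|\xi_t-\xi_s|\big\|_p\le C\sqrt{p\delta}\,e^{Cp\delta}\big(|\xi_s|+\sup_r\|P_r\|_p\big).
\end{equation}
By It\^o's formula, $\jb{\eta^s}$ and $\jb{\eta^s}^{-1}$ solve linear homogeneous equations with bounded coefficients. Hence, for fixed $(x,y)$,
\begin{equation}\label{ratio}
\big\|\sup_t(\jb{\eta^s}/\jb y)^{\pm1}\big\|_p\le Ce^{Cp\delta},\qquad\big\|\sup_t|\eta^s-y|\big\|_p\le C\sqrt{p\delta}\,e^{Cp\delta}\jb y.
\end{equation}

Fix $y_0$ and put $\varrho=\jb{y_0}^\theta$. For $|r|\le\frac12$ write
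$$y=y_0+\varrho r,\qquad\tilde\eta(t,x,r)=\varrho^{-1}\eta^s(t,x,y),$$
and note that $\frac12\le\jb y/\jb{y_0}\le\frac32$. Each derivative $\xi=\partial^\beta\tilde\eta$ in $(x,r)$, with $1\le|\beta|\le3$, solves a linear equation as above with $c=g_y$ and $\xi_s\in\{0,1\}$. The term $P$ is a polynomial in the derivatives of order between $1$ and $|\beta|-1$. Its coefficients are constant multiples of $\varrho^{k-1}\partial_x^\alpha\partial_y^kg(\cdot,x,\eta^s)$, where $1\le|\alpha|+k\le3$, and these are bounded by $L(\jb{y_0}/\jb{\eta^s})^{\theta(k-1)}$. By \eqref{lin}, \eqref{ratio}, H\"older's inequality and induction on $|\beta|$,
\begin{equation}\label{der}
\big\|\sup_t|\partial^\beta(\tilde\eta-r)|\big\|_p\le C\sqrt{p\delta}\,e^{Cp\delta},\qquad1\le|\beta|\le3.
\end{equation}
On $D_0\times[-\frac12,\frac12]$ the supremum norm is controlled by the $W^{1,n+2}$ norm. Minkowski's integral inequality thus gives $\|\Xi\|_p\le C\sqrt{p\delta}\,e^{Cp\delta}$ for
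$$\Xi=\sup_{t,x,r}\Big(\frac{|\eta^s-y|}{\jb{y_0}}+\sum_{1\le|\beta|\le2}|\partial^\beta(\tilde\eta-r)|\Big).$$
Take $p=c/\delta$ with $c$ small. Markov's inequality gives $\mathbb P(\Xi>\frac18)\le Ce^{-c/\delta}$; if $c/\delta<n+2$, this holds trivially with a larger $C$. The set $\{R\le|y|\le3R\}$ is covered by at most $CR$ intervals $|y-y_0|\le\varrho/2$ with centres in it, and for these $R\le\jb{y_0}\le4R$. This proves (ii).

Finally take $s=\delta=T$. The same Sobolev argument, based on \eqref{ratio} and \eqref{der}, bounds $E\sup_{t,x}\jb{y_0}/\jb{\eta(t,x,y_0)}$ uniformly in $y_0$, for $x$ in any fixed ball. By Fatou's lemma, almost surely $\inf_{t,x}|\eta(t,x,y_0)|$ is unbounded both as $y_0\to\infty$ and as $y_0\to-\infty$. As $\eta$ increases in $y$, it is onto.
\end{proof}

If $v$ is smooth and adapted, then $u=\eta(v)$ satisfies $du=\eta_y(v)\partial_tv\,dt-g(t,x,u)\dB_t$. So \eqref{SIPDE} corresponds to $\Eq(\eta)$. The following definition is the $\omega$-wise notion of Buckdahn and Ma \cite{BM}, written with the It\^o flow.

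\begin{definition}\label{def2}
An $\mathbb F^B$-adapted random field $u$ on $[0,T]\times\bar D$ is a stochastic viscosity subsolution of \eqref{SIPDE} if, for almost every $\omega$, $u(T,\cdot)\le l$ and $\eta^{-1}(u)$ is a viscosity subsolution of $\Eq(\eta)$ on $[0,T]$. Supersolutions are defined symmetrically. A stochastic viscosity solution is a field that is both; in particular it has continuous paths.
\end{definition}

\begin{remark}\label{remdef}
In \cite[Definition 3]{Wu} the viscosity inequalities are required only when a test field touches at an $\mathbb F^B$-stopping time $\tau\in(0,T)$, the touching being two-sided in time. Definition \ref{def2} implies this. The weaker requirement does not determine the solution. Take $g=0$ and $u=l(x)+c(B^1_T-B^1_t)$ with $c\ne0$. By the strong Markov property, the difference quotients of $u$ to the left of $\tau$ are almost surely unbounded in both directions. No test field touches $u$ at $\tau$ with positive probability, so every such $u$ meets the weaker requirement vacuously.
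\end{remark}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (A2.1)--(A2.3) and (A5.1)--(A5.2).

(i) If $u$ is a stochastic viscosity subsolution of \eqref{SIPDE} and $\bar u$ is a supersolution, then almost surely $u\le\bar u$ on $(0,T]\times\bar D$.

(ii) Problem \eqref{SIPDE} has a stochastic viscosity solution $u$ on $[0,T]\times\bar D$, which is unique up to indistinguishability.

(iii) Suppose that the equation is semilinear, and let $(t,x)\in[0,T]\times\bar D$. Let $(X,A)$ solve \eqref{RSDE}, and let $(Y,Z,J)$ be any solution of \eqref{GBDSDE} as in Proposition \ref{exist}. Then almost surely $Y_s=u(s,X_s)$ for all $s\in[t,T]$. In particular $u(t,x)=Y_t$.
\end{theorem}
\begin{proof}
Part (i) follows from Proposition \ref{flowest}(i) and Theorem \ref{comparison}. By continuity it implies the uniqueness in (ii). For almost every $\omega$, let $v$ be the maximal solution on $(t_*,T]$ from Proposition \ref{local}, and put $u=\eta(v)$.

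\smallskip\noindent\emph{Step 1: No explosion.} For $R\ge1$ and $K\delta\le1$, consider on $[s-\delta,s]$ the function
$$\varphi(t,x)=R+\tfrac12R^\theta\big(1-\beta_\Lambda(x)\big)+KR(s-t),$$
which takes values in $[R,3R]$. On $G(s,\delta,R)$ we have $\eta^s_y(\varphi)\ge\frac12$, and $\psi=\eta^s(\varphi)$ satisfies $R/2\le\psi\le4R$ on $D_0$. By the chain rule, $|\nabla\psi|+|\nabla^2\psi|\le C_\Lambda R^\theta$ there. From (A5.2) and Proposition \ref{basic}(i) we get
$$\cN_{\eta^s}\varphi\le\big(\sqrt n-\Lambda/4+5L\big)R^\theta,\qquad\cP_{\eta^s}\varphi\le\big(C_\Lambda-K/2\big)R.$$
Fix $\Lambda$ and then $K\ge1$ so that both bounds are negative. These constants are deterministic and independent of $s,\delta,R$. Then $\varphi$ is a supersolution of $\Eq(\eta^s)$, and by the same estimates $-\varphi$ is a subsolution. On $G(s,\delta,R)\cap\{s>t_*\}$, Theorem \ref{comparison} and continuity give
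\begin{equation}\label{step}
|u(s,\cdot)|\le R\quad\Longrightarrow\quad|u(t,\cdot)|\le4R\ \text{ for }t\in[s-\delta,s]\cap(t_*,T].
\end{equation}

Put $R_k=4^k$ and $\delta_k=c/(2k)$, with $c$ from Proposition \ref{flowest}(ii). Take any $k_0$ with $R_{k_0}\ge\sup|l|$ and $K\delta_{k_0}\le1$. Define $s_{k_0}=T$ and $s_{k+1}=s_k-\delta_k$. Since $\sum\delta_k=\infty$, the times $s_k$ become negative after finitely many steps. On $\bigcap_{k\ge k_0}G(s_k,\delta_k,R_k)$, implication \eqref{step} therefore bounds $u$, and hence $v$, on $(t_*\vee0,T]$. By Proposition \ref{local}(i), $t_*<0$ on this event. Thus
$$\mathbb P(t_*\ge0)\le C\sum_{k\ge k_0}4^ke^{-2k}.$$
Letting $k_0\to\infty$ shows that almost surely $u$ is defined on $[0,T]\times\bar D$.

\smallskip\noindent\emph{Step 2: Adaptedness.} Fix $t<t'\le T$. The convergence of data on $[t,T]$ is that of a separable metric, since $f$ and $h$ need only be tested on a countable dense set of $(y,z,j)$. The restriction of $(\eta,f,h)$ to $[t,T]$ is an $\cF^B_{t,T}$-measurable random element of this space. By Lemma \ref{elem}(iii) and Proposition \ref{local}(ii), $v(t',\cdot)$ is a continuous function of these data and of the terminal value, on the set of data with a regular chart for which the solution exists on $[t,T]$. So $v(t',\cdot)$ is $\cF^B_{t,T}$-measurable. Letting $t'\downarrow t$ completes the proof of (ii).

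\smallskip\noindent\emph{Step 3: A splitting scheme.} For (iii) we may assume that $t<T$. Put $\pi=2^{-k}(T-t)$ and $t_i=t+i\pi$. Let $\eta_k(s,\cdot)=\eta(t_i,\cdot)$ for $s\in[t_i,t_{i+1})$, and $\eta_k(T,\cdot)=\id$. Put $U_{2^k}(T,\cdot)=l$. Going backwards in $i$, let $U_i$ be the solution of $\Eq(\id)$ on $[t_i,t_{i+1}]$ with
$$U_i(t_{i+1},\cdot)=\eta^{t_{i+1}}\big(t_i,\cdot,U_{i+1}(t_{i+1},\cdot)\big).$$
It exists by Theorem \ref{FK}. As in Step 2, $U_i(t_i,\cdot)$ is $\cF^B_{t_i,T}$-measurable.

Define $v_k(s,\cdot)=\eta^{-1}(t_i,\cdot,U_i(s,\cdot))$ for $s\in[t_i,t_{i+1}]$. By \eqref{restart} the two definitions at each $t_i$ agree, so $v_k$ is continuous. By Lemma \ref{elem}(iii), applied on each subinterval, $v_k$ satisfies the right-sided inequalities for $\Eq(\eta_k)$. Proposition \ref{local}(ii) gives $v_k\to v$ locally uniformly on $(t,T]\times\bar D$, almost surely. Put $y_i=U_i(t_i,X_{t_i})$, which is $\cF_{t_i}$-measurable. For each fixed dyadic point $s=t_i>t$ we obtain
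\begin{equation}\label{as}
y_i\to u(s,X_s)\quad\text{almost surely as }k\to\infty.
\end{equation}

\smallskip\noindent\emph{Step 4: Convergence of the scheme to the GBDSDE.} Put $e_i=E[\rho(X_{t_i})|y_i-Y_{t_i}|^2]$, so that $e_{2^k}=0$. Suppose that $e_{i+1}<\infty$. Write $\bar t=t_{i+1}$ and $g_r=g(r,X_r,Y_r)$, and for $s\in[t_i,\bar t]$ let
$$I_s=\int_{t_i}^sg_r\dB_r,\qquad\hat Y_s=Y_s+I_s.$$
The equation for $\hat Y$ contains no backward integral. Its $dr$ and $dA$ coefficients differ by at most $L|I_r|$ from $f(r,X_r,\hat Y_r,Z_r,J_r)$ and $h(r,X_r,\hat Y_r)$.

Freeze the path of $B$. By Fubini's theorem and approximation by elementary integrands, for almost every path the integrals against $W$ and $\tilde N$ are those of the frozen integrands. By Proposition \ref{exist} and Theorem \ref{FK}, $U_i(s,X_s)$ solves the frozen equation with $g=0$ on $[t_i,\bar t]$. Apply Lemma \ref{onesided} to $U_i(s,X_s)$ and $\hat Y_s$, in both orders, with $\vartheta=L|I|$. Integrating over the path of $B$ gives
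\begin{equation}\label{rec1}
e_i\le e^{C\pi}E\Big[\rho(X_{\bar t})\Delta^2+C\int_{t_i}^{\bar t}I_r^2(dr+dA_r)\Big],\quad\Delta:=U_i(\bar t,X_{\bar t})-\hat Y_{\bar t}.
\end{equation}

With $\zeta_r=\eta^{\bar t}(r,X_{\bar t},y_{i+1})$ we have
$$\Delta=y_{i+1}-Y_{\bar t}+\int_{t_i}^{\bar t}\big(g(r,X_{\bar t},\zeta_r)-g_r\big)\dB_r.$$
Both this integral and $I$ are It\^o integrals for the backward filtration $\cF^{W,N}_T\vee\cF^B_{r,T}$. In this filtration the whole paths of $X$ and $A$ are known from the start, and $y_{i+1}-Y_{\bar t}$ is known at time $\bar t$. The integrand above is bounded by $L|\zeta_r-Y_r|+C\jb{Y_r}|X_{\bar t}-X_r|$, and $E|\zeta_r-y_{i+1}|^2\le C\pi E\jb{y_{i+1}}^2$. The conditional It\^o isometry therefore turns \eqref{rec1} into
$$e_i\le e^{C\pi}e_{i+1}+CE\int_{t_i}^{\bar t}\Upsilon^k_r\,dr,$$
where, for $r\in[t_i,\bar t)$,
$$\Upsilon^k_r=|Y_{\bar t}-Y_r|^2+\jb{Y_r}^2\big(|X_{\bar t}-X_r|^2+A_{\bar t}-A_r\big)+\pi\sup_s\jb{Y_s}^2.$$
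By right-continuity, $\Upsilon^k_r\to0$ as $k\to\infty$. Moreover $\Upsilon^k_r\le C\sup_s\jb{Y_s}^2+\jb{Y_r}^2(A_T-A_r)$, which is integrable in $(r,\omega)$ by \eqref{Abound}. Backward induction and dominated convergence give
$$\max_ie_i\le CE\int_t^T\Upsilon^k_r\,dr\longrightarrow0.$$
Together with \eqref{as}, this shows that $Y_s=u(s,X_s)$ almost surely at every dyadic $s>t$. Both sides are right-continuous, so they agree on $[t,T]$.
\end{proof}

\begin{remark}
The setting of \cite[Theorem 7]{Wu} is semilinear, with $g=g(t,x)$ and with $f$ a nondecreasing Lipschitz function of $\int j\,d\nu$. When $\nu$ is finite, as is needed for this functional to be defined on $L^2(\nu)$, and $b,\sigma,\gamma$ are continuous in time, (A2.1)--(A2.3) hold. For additive noise our proof does not need (A5.2). It suffices that $g$ be bounded and Lipschitz in $x$ and that $\int_t^Tg(r,x)\dB_r$ have a $C^{0,2}$ version, which is the property used in \cite{Wu}. Indeed, $\eta_y=1$, so the chart is regular. With $\theta=1$, the events $G(s,\delta,R)$ then occur for all $s$ and $\delta$ once $R$ exceeds a finite random constant, so Step 1 goes through. Steps 2--4 are unchanged.
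\end{remark}

\end{document}
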